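# Matroid Reinforcement with Õ(n + ρ³) Independence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a matroid with $n$ elements and rank $\rho$, given by an independence oracle. The reinforcement problem asks for a cheapest multiset of elements, within given upper bounds, that contains $k$ disjoint bases. Barahona and Kerivin solved it with up to $n$ submodular minimizations. For nonnegative costs, we give a randomized polynomial-time algorithm that finds exact primal and dual optima, with probability at least $1-1/n$, using $\tilde O(n+\rho\min\{n,\rho^2\})$ queries. This bound does not depend on $k$, the upper bounds or the costs. When $n\ge\rho^3$ it is optimal up to a polylogarithmic factor. The same bound holds for exact membership in the matroid polytope. The earlier exact bounds known to us are at least quadratic in $n$ or grow polynomially with $k$.

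## 1. Introduction

The spanning tree packing theorem of [Tutte, 1961] and [Nash-Williams, 1961] is the graphic case of a theorem in [Edmonds, 1965]. It says that a matroid $M=(E,r)$ has $k$ disjoint bases exactly when every $S\subseteq E$ has at least $k(r(E)-r(\bar S))$ elements, where $\bar S=E\setminus S$.

Suppose that we may buy up to $u(e)$ parallel copies of each element $e$, at a price of $d(e)$ each. The cheapest purchase containing $k$ disjoint bases is described by the *reinforcement* program

$$\text{minimize } dx \tag{1}$$

subject to

$$x(S)\ge k\big(r(E)-r(\bar S)\big)\quad\text{for all } S\subseteq E, \tag{2}$$

$$0\le x\le u. \tag{3}$$

The graphic case goes back to [Cunningham, 1985]. In [Barahona and Kerivin, 2002] it was shown that (2)-(3) is totally dual integral; see also [Frank and Tardos, 1988]. The proof of Barahona and Kerivin is an algorithm with up to $|E|$ iterations, each of which minimizes the rank function minus a modular function.

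We study how many questions of the form "is this set independent?" are needed to solve (1)-(3). Put $n=|E|$ and $\rho=r(E)$.

**Theorem 1.** *Let $M$ be given by an independence oracle, with $n\ge2$. Let $k$ be a positive integer, $u$ a nonnegative integer vector and $d$ a nonnegative rational vector, all written in binary. There is a randomized polynomial-time algorithm that makes*

$$O\big((n+\rho\min\{n,\rho^2\})\log^5 n\big)$$

*queries and, with probability at least $1-1/n$, does the following. If (2)-(3) is infeasible, it returns an inequality (2) violated by $u$. Otherwise it returns an integer optimal solution and an optimal dual solution, which is integer if $d$ is.*

Rational $k$ and $u$ can be handled by scaling. We also show that $\Omega(n)$ queries are necessary when $1\le\rho\le n/2$. So for $n\ge\rho^3$, reinforcement with arbitrary data needs, up to logarithms, as many queries as finding a single base.

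The central step is to minimize $r(S)-w(S)$ for a given vector $w$, which includes testing membership in the matroid polytope. A strongly polynomial algorithm was given in [Cunningham, 1984], and one with $O(n^3\rho^2)$ queries in [Narayanan, 1995]. Cutting plane methods give nearly quadratic bounds [Lee et al., 2015], and $O(n^2\log n)$ evaluations of $r$ suffice for every $w$ [Ene and Nguyen, 2026].

Bounds that are linear in $n$ but polynomial in $k$ were obtained in [Quanrud, 2024]. That paper solves the minimization for $w=u/k$ with $O(n+(k\rho)^{3/2}\log(k\rho))$ queries. It solves reinforcement with $O(n+k\rho^2\log(k\rho))$ queries when existing copies are free and additional copies are unlimited. For arbitrary weights it gives $(1\pm\epsilon)$-approximations with $\tilde O(n+\rho/\epsilon^3)$ queries. We know of no earlier exact bound of the form $\tilde O(n+\mathrm{poly}(\rho))$, even for membership. For graphs there are specialized algorithms; see [Gabow, 1998] and [Chandrasekaran and Sagar, 2026].

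Our gain is in the number of queries, and it disappears when $\rho$ is proportional to $n$. For the remaining work we claim only polynomial time. Like the algorithm of Barahona and Kerivin, ours returns the vector $x$ and does not list the $k$ bases.

We first find a base that contains a spanning subset of a minimizer, and then search the subsets of that base. For graphs, this plan appears in [Karger, 2000] and, in the form closest to ours, in [Chandrasekaran and Sagar, 2026]. Our contribution is to carry out both steps in an arbitrary matroid with $\tilde O(n+\rho^3)$ queries. The costs are then handled by a known bisection idea; compare [Shioura et al., 2015]. Other borrowed ideas are credited where they are used.

We write $w(S)=\sum_{e\in S}w(e)$, $\mathrm{cl}(S)$ for the closure of $S$, and $\chi_S$ for its incidence vector. The bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise. Inside $O(\cdot)$ all logarithms are at least $1$, and $\tilde O$ hides logarithmic factors. We allow random choices with rational probabilities. If $I$ is independent, at most one query decides whether $e\in\mathrm{cl}(I)$. If a base of $F$ is known, a query to the contraction $M/F$ costs one query to $M$.

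Section 2 treats the minimization problem. Section 3 proves Theorem 1 and the lower bound.

## 2. The key subroutine

Given a rational vector $w\ge0$, consider the problem

$$\text{minimize } h(S)=r(S)+w(\bar S),\qquad S\subseteq E. \tag{4}$$

Let $h^*$ be the minimum. Then $h^*\le\rho$, and $w$ lies in the matroid polytope exactly when $h^*=w(E)$. Since $h$ is submodular, it has a unique maximal minimizer $S^*$. This set is closed, because $h(\mathrm{cl}(S))\le h(S)$.

**Theorem 2.** *For $0<\delta\le1/2$, problem (4) can be solved with probability at least $1-\delta$ using*

$$O\big((n+\rho\min\{n,\rho^2\})\log^3n\,\log(1/\delta)\big)$$

*independence queries, in time polynomial in the input size and $\log(1/\delta)$.*

We may assume that $\rho\ge1$.

### 2.1. Reducing the total weight

Call a sequence of independent sets $I_1,\dots,I_L$ *nested* if the closures $F_j=\mathrm{cl}(I_j)$ satisfy $F_1\supseteq\dots\supseteq F_L$. For $e\notin F_L$, binary search finds the first $j$ with $e\notin F_j$ in $O(\log L)$ queries. If $e$ is added to $I_j$, or to several consecutive sets beginning with $I_j$, the sets remain independent and nested.

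The next lemma is a weighted form of the greedy sparsification in [Karger, 1998] and [Quanrud, 2024].

**Lemma 3.** *With $O(n\log n)$ queries one can find a closed set $F\subseteq S^*$ with $w(\bar F)=O(\rho\log\rho)$.*

*Proof.* Begin with $L=1+2n\lceil\log_2(\rho+1)\rceil$ empty sets and process each element $e$ once. If $e\notin F_L$, add it to $\lfloor nw(e)\rfloor$ consecutive sets, beginning with the first one that does not span it and stopping early if $I_L$ is reached. Let $F$ be the final $F_L$.

An element outside $F$ lies in exactly $\lfloor nw(e)\rfloor$ sets. Hence $nw(\bar F)\le L\rho+n$, which gives the bound on the weight.

The integers $\kappa_j=r(S^*\cup F_j)-r(S^*)$ are nonnegative and nonincreasing. From $h(S^*\cup F_j)\ge h(S^*)$ we get

$$\kappa_j\ge w(F_j\setminus S^*)\ge\frac1n\sum_{i\ge j}|I_i\setminus S^*|\ge\frac1n\sum_{i\ge j}\kappa_i .$$

So $\kappa_j\ge2\kappa_{j+2n}$ whenever $j+2n\le L$. It follows that $\kappa_L\le\rho/(\rho+1)<1$, and therefore $F\subseteq \mathrm{cl}(S^*)=S^*$. □

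It is enough to solve (4) in $M/F$ and add $F$ to the answer. For the rest of Section 2 we work in this contraction, keeping $n$ and $\rho$ as upper bounds on its size and rank. Thus the matroid has no loops, and

$$W=w(E)=O(\rho\log\rho).$$

If $W=0$ the empty set is optimal, so we assume $W>0$.

### 2.2. Finding a tight base

Call an independent set $I$ *tight* if $|I\cap S^*|=r(S^*)$. Any base containing a tight set is tight, and such a base is found with $n$ more queries.

We obtain a tight set from a queue in which elements arrive at rates $w$ and independent sets leave at rate one. The analysis is a drift argument of the kind used for scheduling in [Tassiulas and Ephremides, 1992].

**Lemma 4.** *With $O(n+\rho^3\log^2\rho)$ queries one can find a base that is tight with probability at least $1/2$.*

*Proof.* Keep a nested sequence of $L=4\rho$ sets, initially empty. Each step makes one of the following moves.

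- With probability $w(e)/(W+1)$, element $e$ arrives. It is added to the first set that does not span it, if there is one.
- With probability $1/(W+1)$, the set $I_1$ leaves, the other sets move one place forward, and $I_L$ becomes empty.

Define

$$\Phi=\sum_j j\,|I_j|,\qquad \Psi=\sum_j|I_j\cap S^*|.$$

We compute their expected changes in one step, given the current sets. An arriving element $e\notin F_L$ goes to position $L-|\{j<L:e\notin F_j\}|$. A departure lowers $\Phi$ by $\sum_j r(F_j)$. Hence

$$(W+1)\,\mathbb E[\Delta\Phi]=Lw(\bar F_L)-\sum_{j<L}h(F_j)-r(F_L)\le Lw(\bar F_L)-(L-1)h^*.$$

In the same way,

$$(W+1)\,\mathbb E[\Delta\Psi]=w(S^*\setminus F_L)-|I_1\cap S^*|\ge w(\bar F_L)-w(E\setminus S^*)-|I_1\cap S^*|.$$

Since $h^*=r(S^*)+w(E\setminus S^*)$ and $h^*/L\le1/4$, these give

$$(W+1)\,\mathbb E[\Delta(\Psi-\Phi/L)]\ge r(S^*)-|I_1\cap S^*|-\tfrac14. \tag{5}$$

The quantity $\Psi-\Phi/L$ starts at zero and never exceeds $L\rho=4\rho^2$. Let $T=\lceil16(W+1)\rho^2\rceil$, and stop after a number of steps chosen uniformly from $\{0,\dots,T-1\}$. Averaging (5) over the first $T$ steps shows that, when we stop,

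$$\mathbb E\big[r(S^*)-|I_1\cap S^*|\big]\le\frac14+\frac{4(W+1)\rho^2}{T}\le\frac12.$$

The random variable is a nonnegative integer, so $I_1$ is tight with probability at least $1/2$. The simulation uses $O(T\log L)=O(\rho^3\log^2\rho)$ queries. □

For $n\le\rho^2$ we use the cutting plane method of [Vaidya, 1996] instead, in the following form. Given $0<\eta<1/2$, it proposes points $p_1,\dots,p_T\in[0,1]^E$, where $T=O(n\log(n/\eta))$, and receives a nonzero rational vector $v_i$ after each $p_i$. It runs in polynomial time. Whatever vectors it receives, the set

$$\{p\in[0,1]^E: v_i(p-p_i)\le0\text{ for all } i\}$$

contains no cube of side $\eta$. We compute each $v_i$ from a small sample, in the spirit of [Karger, 1998].

**Lemma 5.** *With $O(n\rho\log^3n)$ queries one can find a base that is tight with probability at least $1/2$.*

*Proof.* Let $X$ be the set obtained from $K$ independent draws from the distribution $w/W$. We claim that, for a fixed set $S$,

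$$r(X\cap S)+w(\bar S)\ge h^*-\tfrac18 \tag{6}$$

except with probability at most $\rho\exp(-K/(8W))$.

As the draws are made, follow the quantities

$$\phi=h^*-r(X\cap S)-w(\bar S),\qquad \psi=\max\{0,\lceil\phi-\tfrac18\rceil\}\le\rho.$$

For $C=S\cap\mathrm{cl}(X\cap S)$, the inequality $h(C)\ge h^*$ reads $w(S\setminus C)\ge\phi$. If $\psi\ge1$, then $\phi>\psi-7/8\ge\psi/8$, and a draw in $S\setminus C$ lowers $\psi$ by one. So each draw multiplies $\mathbb E\psi$ by at most $\exp(-1/(8W))$. The claim follows, since (6) says that $\psi=0$.

Run the cutting plane method with $\eta=1/(8(\rho+W))$. At the point $p_i$, take a fresh sample $X$ with $K=\lceil8W\ln(4\rho(n+1)T)\rceil$. Build an independent set $J_i\subseteq X$ greedily, in order of decreasing $p_i$. Return $v_i=\chi_{J_i}-w$, or stop if this vector is zero. In all, this uses at most $TK=O(n\rho\log^3n)$ queries.

Each level set $S_\theta=\{e:p_i(e)>\theta\}$ satisfies $|J_i\cap S_\theta|=r(X\cap S_\theta)$. With probability at least $3/4$, inequality (6) holds for all level sets in all iterations. Assume that it does. Then

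$$v_ip_i=\int_0^1\big(|J_i\cap S_\theta|-w(S_\theta)\big)\,d\theta\ge h^*-W-\tfrac18.$$

For any $p\in[0,1]^E$, the cube $(1-\eta)p+\eta[0,1]^E$ contains a point $p'$ with $v_i(p'-p_i)\ge0$ for some $i$. This is also true if we stopped with $v_i=0$. Since $\|v_i\|_1\le\rho+W$, we obtain

$$\max_i v_ip\ge h^*-W-\tfrac14.$$

By linear programming duality we can compute a probability vector $\alpha$ such that $\sum_i\alpha_iv_ip\ge h^*-W-1/4$ for all $p\in[0,1]^E$. For $p=\chi_{S^*}$ this says

$$\sum_i\alpha_i|J_i\cap S^*|\ge r(S^*)-\tfrac14.$$

A set $J_i$ drawn according to $\alpha$ is thus tight with probability at least $3/4$. The overall probability is at least $9/16$. □

### 2.3. Searching the subsets of a base

Fix a base $B$. For $e\in E$ let $N(e)$ be the minimal subset of $B$ that spans $e$. It is nonempty, and for $U\subseteq B$ one query decides whether $N(e)\subseteq U$. Put

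$$g(U)=h(\mathrm{cl}(U))=|U|+w(\{e:N(e)\not\subseteq U\}).$$

Let $g^*$ be the minimum of $g$, and fix a minimizer $U^*$. If $B$ is tight then $\mathrm{cl}(B\cap S^*)=S^*$, so $g^*=h^*$.

Consider a bipartite network with sides $E$ and a copy of $B$. The source is joined to each $e\in E$ with capacity $w(e)$, each $e$ is joined to the members of $N(e)$ with infinite capacity, and each $a\in B$ is joined to the sink with capacity one. Its minimum cut has value $g^*$. Reading this network takes up to $n\rho$ queries, and our aim is to read only a small part of it.

For the analysis, fix a maximum flow. Increase its values on the middle arcs to numbers $z(e,a)\ge0$ with $\sum_{a\in N(e)}z(e,a)=w(e)$. Put $z(e,a)=0$ for $a\notin N(e)$, and

$$c(a,b)=\sum_{e:\,b\in N(e)}z(e,a).$$

For every $U\subseteq B$,

$$g(U)=|U|+\sum_e\sum_{a\notin U}z(e,a)+\sum_{e:\,N(e)\not\subseteq U}\ \sum_{a\in U}z(e,a).$$

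The first two terms add up to at least the value of the flow. Hence

$$g(U)\ge g^*+c(a,b)\qquad\text{for } a\in U,\ b\in B\setminus U. \tag{7}$$

As in [Iwata et al., 2001], we keep implications satisfied by $U^*$. They form a preorder $\preceq$ on $B$, that is, a reflexive and transitive relation. Its *classes* are the maximal sets of mutually related elements. We write ${\downarrow}U$ for the set of all $b$ with $b\preceq a$ for some $a\in U$, and call $U$ an *ideal* if ${\downarrow}U=U$. A linear ordering of $B$ is *compatible* if it lists the classes one after another, each after all classes below it.

For an ordering $\pi$, let $\pi(e)$ be the last member of $N(e)$. It is found by binary search with $O(\log\rho)$ queries, as in [Chakrabarty et al., 2019] and [Nguyen, 2019].

For any choice of $t(e)\in N(e)$,

$$[N(e)\not\subseteq U]=[t(e)\notin U]+[t(e)\in U\text{ and }N(e)\not\subseteq U]. \tag{8}$$

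The first term is known exactly once $t(e)$ is known. We estimate only the second term by sampling, and we choose $t$ so that its total weight at $U^*$ is small. This is related to sampling from a residual network [Karger and Levine, 2015]. If $N(e)\subseteq{\downarrow}\{t(e)\}$, the second term vanishes on all ideals. Such an element is *retired* and is never examined again.

Let $q$ be a common denominator of the weights, and let $\epsilon=1/24$. Choose a positive integer $\lambda=O(\rho\log n)$ with

$$5n^2(2^\rho+\rho!+2)\exp(-\lambda)\le\tfrac18. \tag{9}$$

The algorithm keeps a scale $D$, the preorder, and a probability distribution $\nu$ on orderings of $B$. One pass through Steps 1-5 is a *round*.

**Algorithm A**

- **Step 0.** Set $D=W$. Let $\preceq$ be equality and let $\nu$ be concentrated on any one ordering. No element is retired.
- **Step 1.** Fix a compatible ordering $\pi_0$. For each unretired $e$ with $w(e)\ge\epsilon D/n$, test whether $N(e)\subseteq{\downarrow}\{\pi_0(e)\}$. If so, retire $e$ and set $t(e)=\pi_0(e)$ permanently. Otherwise call $e$ *active* in this round.
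- **Step 2.** For each active $e$, independently draw $\pi$ from $\nu$ and set $t(e)=\pi(e)$. Let $\sigma=\epsilon^2D/\lambda$, and call an active element *light* if $w(e)<\sigma$. For each light $e$, independently set $\tilde w(e)=(1+\epsilon)\sigma$ with probability $w(e)/\sigma$, and $\tilde w(e)=0$ otherwise. For the other active elements set $\tilde w(e)=w(e)$.
- **Step 3.** Find ${\downarrow}N(e)$ for each active $e$ with $\tilde w(e)>0$. For an ideal $U$ define
$$Y_t(U)=\{e\text{ active}:t(e)\in U,\ N(e)\not\subseteq U\},$$
$$\tilde g(U)=|U|+w(\{e\text{ active or retired}:t(e)\notin U\})+\tilde w(Y_t(U)).$$
Let $m$ be the minimum of $\tilde g$ over ideals. If $D<1/q$, return an ideal attaining it.
- **Step 4.** Define $Y_\pi(U)$ like $Y_t(U)$, with $\pi(e)$ in place of $t(e)$. Replace $\nu$ by a distribution on compatible orderings such that
$$\mathbb E_{\pi\sim\nu}\,\tilde w(Y_\pi(U))\le\tilde g(U)-m\quad\text{for every ideal }U. \tag{10}$$
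- **Step 5.** Call an ideal $U$ *good* if $\tilde g(U)\le m+6\epsilon D$. Define the new preorder by letting $b\preceq a$ when every good ideal containing $a$ also contains $b$. Halve $D$ and go to Step 1.

The new preorder contains the old one, so every retired element continues to satisfy $N(e)\subseteq{\downarrow}\{t(e)\}$.

Let $s(e)$ be the number of maximal classes among those that meet $N(e)$. If $s(e)=1$, then $\pi_0(e)$ lies in that class and the test in Step 1 succeeds. So every active element has $s(e)\ge2$.

**Lemma 6.** *Each set ${\downarrow}N(e)$ in Step 3 can be found with $O(s(e)\log\rho)$ queries. A distribution satisfying (10) exists, and the rest of Steps 3-5 takes polynomial time and no queries.*

*Proof.* Start with the ideal $C=\emptyset$. While $N(e)\not\subseteq C$, use binary search to find the shortest initial segment $P$ of $\pi_0$ with $N(e)\subseteq C\cup P$. Let $a$ be its last element, and add ${\downarrow}\{a\}$ to $C$. This $a$ is the last member of $N(e)\setminus C$. A member of $N(e)$ strictly above $a$ would therefore lie in $C$ and force $a\in C$. So each search finds a new maximal class, and there are $s(e)$ searches.

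An ideal contains $N(e)$ exactly when it contains ${\downarrow}N(e)$, so $\tilde g$ is now known on ideals. By (8), it is an affine function of $\chi_U$ plus $\tilde w(\{e\text{ active}:N(e)\not\subseteq U\})$. Minimizing it over ideals, possibly under the conditions $a\in U$ and $b\notin U$, is a minimum cut problem. This implements Steps 3 and 5.

For a compatible ordering $\pi$, put $y_\pi(\chi_U)=\tilde g(U)-\tilde w(Y_\pi(U))$. By (8),

$$[e\in Y_t(U)]-[e\in Y_\pi(U)]=[\pi(e)\notin U]-[t(e)\notin U]$$

for every active $e$. So $y_\pi$ extends to an affine function on the convex hull of the ideals, which is

$$Q=\{p\in[0,1]^B:p(b)\ge p(a)\text{ whenever }b\preceq a\}.$$

This function is known, because the class of $\pi(e)$ is the last class of ${\downarrow}N(e)$ in $\pi$. On ideals we have $y_\pi(\chi_U)\le\tilde g(U)$, with equality if $U$ is an initial segment of $\pi$.

The level sets of a point $p\in Q$ are ideals. They are all initial segments of a compatible ordering that lists $B$ by decreasing $p$. Therefore

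$$\max_\pi y_\pi(p)=\int_0^1\tilde g(\{a:p(a)>\theta\})\,d\theta\ge m,$$

and a maximizing $\pi$ is found by sorting. Thus the linear program

$$\min\{\tau: p\in Q,\ \tau\ge y_\pi(p)\text{ for all compatible }\pi\}$$

has value at least $m$ and a polynomial-time separation routine. For such a program, an optimal dual solution with polynomial support can be found in polynomial time [Grötschel et al., 1988, Section 6.5]. The multipliers of the constraints $\tau\ge y_\pi(p)$ form a distribution $\nu$ with $\mathbb E_{\pi\sim\nu}\,y_\pi(p)\ge m$ on $Q$. Taking $p=\chi_U$ gives (10). □

We show next that the following conditions are likely to hold at the start of every round.

(a) $U^*$ is an ideal.

(b) If $c(a,b)>D$, then $b\preceq a$.

(c) $\mathbb E_{\pi\sim\nu}\,w(\{e\text{ unretired}:\pi(e)\in U^*,\ N(e)\not\subseteq U^*\})\le D$.

They hold in the first round, where $D=W$ and every set is an ideal.

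**Lemma 7.** *Suppose that (a)-(c) hold at the start of a round. Except with probability at most $(2^\rho+\rho!+2)\exp(-\lambda)$, every good ideal $U$ satisfies $g(U)\le g^*+D/2$, and (a)-(c) hold at the start of the next round. If no element is light, these conclusions hold with certainty.*

*Proof.* We use the following Chernoff bounds. Let $Z$ be a sum of independent variables with values in $[0,\sigma]$, and let $\mu=\mathbb EZ$. Then each of the events

$$Z>(1+\epsilon)\mu+\epsilon D,\qquad (1+\epsilon)Z<\mu-\epsilon D \tag{11}$$

has probability at most $\exp(-\epsilon^2D/\sigma)=\exp(-\lambda)$. This follows from Markov's inequality and

$$\mathbb E\exp(\theta Z/\sigma)\le\exp\big((\exp\theta-1)\mu/\sigma\big),$$

with $\theta=\epsilon$ for the first event and $\theta=-\epsilon(1+\epsilon)$ for the second.

Let $Y'$ be the set of light elements in $Y_t(U^*)$. The values $t(e)$ of the active elements are independent. By (c) and (11), we may assume that $w(Y')\le(1+2\epsilon)D$.

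Now condition on $t$. For a fixed set $Y$ of light elements, $\tilde w(Y)/(1+\epsilon)$ is a sum as in (11) with mean $w(Y)$. Active elements that are not light contribute no error. So we may assume that

$$\tilde w(Y_t(U^*))-w(Y_t(U^*))\le(2\epsilon+\epsilon^2)w(Y')+\epsilon(1+\epsilon)D\le4\epsilon D. \tag{12}$$

We may also assume that

$$\tilde w(Y)\ge w(Y)-\epsilon D \tag{13}$$

for all sets $Y=Y_t(U)$ with $U$ an ideal, and all sets $Y=Y_\pi(U^*)$ with $\pi$ an ordering. We have excluded at most $2^\rho+\rho!+2$ events, none of which can occur if no element is light.

The elements that are neither active nor retired have total weight at most $\epsilon D$. By (8), for every ideal $U$,

$$0\le g(U)-\tilde g(U)+\tilde w(Y_t(U))-w(Y_t(U))\le\epsilon D.$$

With (13) this gives $\tilde g\ge g-2\epsilon D$ on all ideals. With (a) and (12) it gives $\tilde g(U^*)\le g^*+4\epsilon D$. Hence

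$$g^*-2\epsilon D\le m\le\tilde g(U^*)\le g^*+4\epsilon D.$$

In particular $U^*$ is good, so it is an ideal of the new preorder. This proves (a).

Every good ideal satisfies

$$g(U)\le m+8\epsilon D\le g^*+12\epsilon D=g^*+D/2.$$

If $b\not\preceq a$ in the new preorder, some good ideal contains $a$ and not $b$. Then $c(a,b)\le D/2$ by (7), which proves (b).

Finally, (13) holds for $Y_\pi(U^*)$ for every ordering $\pi$, so it applies to those chosen in Step 4. Together with (10) it gives, for the new $\nu$,

$$\mathbb E_{\pi\sim\nu}\,w(Y_\pi(U^*))\le\tilde g(U^*)-m+\epsilon D\le7\epsilon D.$$

The unretired elements that are not active add at most $\epsilon D$. Since $8\epsilon D\le D/2$, this proves (c). □

The number of rounds depends on $q$, but the number of queries can be bounded independently of it. One reason is that each element is examined at only $O(\log n)$ scales, a form of accounting familiar from [Orlin, 1993].

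**Lemma 8.** *For any base $B$, a minimizer of $g$ can be found with probability at least $3/4$, in polynomial time, using $O((n+\rho^3)\log^2n)$ queries.*

*Proof.* Algorithm A has $O(\log(qW))$ rounds. An element $e$ can be light only if $w(e)<D\le24nw(e)$, which holds in at most $\lceil\log_2(24n)\rceil\le5n$ rounds. So at most $5n^2$ rounds can have light elements. By (9), the conclusions of Lemma 7 hold in all rounds with probability at least $7/8$. In that case the returned ideal satisfies $g(U)<g^*+1/q$. It is optimal, because all values of $g$ are multiples of $1/q$.

We now count the queries made in rounds that start with (a)-(c) true.

Suppose that $w(e)>\rho D$. Some $a\in N(e)$ has $z(e,a)>D$, and then $c(a,b)>D$ for all $b\in N(e)$. By (b) we have $s(e)=1$, so $e$ is retired in this round at the latest. Hence $e$ is examined only while $\epsilon D/n\le w(e)\le\rho D$, and in at most one further round. Steps 1 and 2 therefore use $O(n\log n\log\rho)$ queries in all.

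For Step 3, take an active $e$ and any $a\in N(e)$. At most one of the $s(e)$ maximal classes lies in ${\downarrow}\{a\}$. So at least $s(e)-1\ge s(e)/2$ members $b$ of $N(e)$ satisfy $b\not\preceq a$. Multiply by $z(e,a)$, sum, and apply (b):

$$\sum_{e\text{ active}}w(e)s(e)\le2\sum_{(a,b):\,b\not\preceq a}c(a,b)\le2\sum_{(a,b):\,c(a,b)\le D}c(a,b).$$

An active element has $\tilde w(e)>0$ with probability at most $w(e)/\sigma$. The numbers $c(a,b)$ are fixed, while $D$ is halved in each round. Over all rounds, the expected number of binary searches in Step 3 is thus at most

$$\frac{2\lambda}{\epsilon^2}\sum_{(a,b)}\ \sum_{D:\,D\ge c(a,b)}\frac{c(a,b)}{D}\le\frac{4\lambda\rho^2}{\epsilon^2}=O(\rho^3\log n).$$

The expected number of queries counted is $O((n+\rho^3)\log^2n)$. Abort the algorithm, returning $\emptyset$, if it exceeds eight times this bound. By Markov's inequality this adds at most $1/8$ to the probability of failure. □

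*Proof of Theorem 2.* Apply Lemma 3 and contract $F$. If $n>\rho^2$, find a base by Lemma 4 and minimize $g$ by Lemma 8. If $n\le\rho^2$, find a base by Lemma 5, read all sets $N(e)$ with $n\rho$ queries, and minimize $g$ by a minimum cut.

In either case we obtain a set $U$ such that $\mathrm{cl}(U)$ minimizes $h$ with probability at least $3/8$. Computing $\mathrm{cl}(U)$ and its value takes $n$ queries. Repeat $O(\log(1/\delta))$ times and keep the best set. □

## 3. Reinforcement

The dual of (1)-(3) is

$$\text{maximize }\sum_S\gamma(S)\,k\big(r(E)-r(\bar S)\big)-\sum_eu(e)\beta(e) \tag{14}$$

subject to

$$\sum_{S\ni e}\gamma(S)\le d(e)+\beta(e)\ \text{ for all }e,\qquad\gamma\ge0,\quad\beta\ge0. \tag{15}$$

Number the elements so that $d(e_1)\le\dots\le d(e_n)$. For $0\le i\le n$ put $E_i=\{e_1,\dots,e_i\}$ and

$$h_i(S)=kr(S)+u(E_i\setminus S).$$

Let $S_i$ be a minimizer of $h_i$, and let $\mu_i=h_i(S_i)$. These sets determine the greedy primal and dual solutions of [Edmonds, 1970] and [Barahona and Kerivin, 2002]. To write them down, set $\Delta_0=d(e_1)$ and $\Delta_i=d(e_{i+1})-d(e_i)$ for $0<i<n$. Define

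$$x(e_i)=\mu_i-\mu_{i-1},\qquad\gamma(S)=\sum_{i<n:\ \bar S_i=S}\Delta_i,\qquad\beta(e)=\sum_{i<n:\ e\in E_i\setminus S_i}\Delta_i. \tag{16}$$

The vector $x$ is integer, and $(\gamma,\beta)$ is integer if $d$ is.

**Lemma 9.** *If $\mu_n<kr(E)$, then $u$ violates (2) for $S=\bar S_n$. Otherwise (16) gives optimal primal and dual solutions.*

*Proof.* The first statement is a rearrangement of $h_n(S_n)<kr(E)$. In the other case $\mu_n=kr(E)$, because $h_n(E)=kr(E)$.

The function $f(A)=\min_S\{kr(S)+u(A\setminus S)\}$ is nondecreasing and submodular, with $f(\emptyset)=0$ [Edmonds, 1970]. Since $\mu_i=f(E_i)$, we have $x\ge0$, and for every $A\subseteq E$,

$$x(A)\le\sum_{e_i\in A}\big(f(A\cap E_i)-f(A\cap E_{i-1})\big)=f(A)\le\min\{kr(A),u(A)\}.$$

This gives (3). Together with $x(E)=kr(E)$ it also gives (2).

The dual solution is nonnegative, and

$$\sum_{S\ni e_j}\gamma(S)\le\sum_{i<j}\Delta_i+\beta(e_j)=d(e_j)+\beta(e_j).$$

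So it is feasible. Its value is

$$\sum_{i<n}\Delta_i\big(kr(E)-\mu_i\big)=\sum_{i<n}\Delta_i\,x(E\setminus E_i)=dx,$$

and both solutions are optimal. □

It remains to find all the sets $S_i$. Let $i\le j$. The difference $h_j-h_i$ is a nonincreasing set function, and $h_i$ is submodular. Hence

$$h_j(A\cup C)-h_j(C)\le h_i(A\cup C)-h_i(C)\le h_i(A)-h_i(A\cap C).$$

If $A$ minimizes $h_i$ and $C$ minimizes $h_j$, the left side is nonnegative and the right side is nonpositive. So $A\cap C$ minimizes $h_i$ and $A\cup C$ minimizes $h_j$.

Suppose now that minimizers $S_i\subseteq S_j$ are known and $i<l<j$. If $S$ minimizes $h_l$, then so does $(S\cup S_i)\cap S_j$. We may therefore look for $S_l$ between $S_i$ and $S_j$. This remains true for $j=n+1$ if we put $S_{n+1}=E$.

Up to a factor $k$ and an additive constant, this restricted problem is (4) for the minor $(M|S_j)/S_i$, with

$$w(e)=u(e)/k\ \text{ if } e\in E_l,\qquad w(e)=0\ \text{ otherwise}. \tag{17}$$

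This leads to the following algorithm.

**Algorithm B**

- **Step 0.** Sort the elements by cost. Set $S_0=\emptyset$ and $S_{n+1}=E$, and mark the indices $0$ and $n+1$.
- **Step 1.** List the pairs of consecutive marked indices $i<j$ with $j-i\ge2$. For each pair let $l=\lfloor(i+j)/2\rfloor$. Apply Theorem 2 to $(M|S_j)/S_i$, with weights (17) and $\delta=1/n^2$. Let $S_l$ be the union of $S_i$ and the set returned. Extend the known base of $S_i$ to a base of $S_l$, and mark $l$.
- **Step 2.** If some index is unmarked, go to Step 1.
- **Step 3.** Compute the values $\mu_i$ from the known bases. If $\mu_n<kr(E)$, return $\bar S_n$. Otherwise return (16).

*Proof of Theorem 1.* The subroutine is called $n$ times, so all calls succeed with probability at least $1-1/n$. Then every $S_i$ minimizes $h_i$, and Lemma 9 applies.

Step 1 is executed $O(\log n)$ times. The sets with marked indices form a chain by construction, whether or not the calls succeed. So the minors in one execution have sizes $n_a$ and ranks $\rho_a$ with $\sum_a n_a\le n$ and $\sum_a\rho_a\le\rho$. It follows that

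$$\sum_a\big(n_a+\rho_a\min\{n_a,\rho_a^2\}\big)\le n+\rho\min\{n,\rho^2\}.$$

By Theorem 2, the calls in one execution use $O((n+\rho\min\{n,\rho^2\})\log^4n)$ queries. Extending the bases takes at most $n$ more. Summing over the executions gives the stated bound. □

The linear term cannot be removed.

**Proposition 10.** *For $1\le\rho\le n/2$, any algorithm that solves (1)-(3) with probability at least $1/2$ needs $\Omega(n)$ independence queries in the worst case.*

*Proof.* Take $\rho-1$ known coloops. Among the other $n-\rho+1$ elements, let one chosen uniformly at random be a coloop and let the rest be loops. With $k=1$ and $u=d=\mathbf 1$, the optimal solution identifies the hidden coloop.

A query gives information only if it contains exactly one of the candidates, and then it tests only that candidate. An algorithm with $K$ queries therefore succeeds with probability at most $(K+1)/(n-\rho+1)$. □

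Algorithm B can use any subroutine for (4). With the deterministic matroid union algorithm of [Quanrud, 2024], it solves (1)-(3) with $O\big((n+(k\rho)^{3/2}\log(k\rho))\log n\big)$ queries. Using that subroutine for $k\le\rho$, and Theorem 2 otherwise, gives a randomized algorithm with $\tilde O\big(n+(\rho\min\{k,\rho\})^{3/2}\big)$ queries for every positive integer $k$.
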